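\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
{\theorembodyfont{\rmfamily}\newtheorem{definition}{Definition:}[section]}
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}

\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\AC}{\mathcal{A}}
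\newcommand{\CC}{\mathcal{C}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Universality of controllability for linear systems with bounded inputs on large noncompact simple Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the controllability of a linear system with several bounded inputs depends on its coefficients. Let $G$ be a connected noncompact simple Lie group with finite center, of any real rank, whose dimension is large in terms of $k$. We show that every open subset of $[0,1]^k$ is the set of controllable parameters of a quadratic family of linear systems on $G$ with open reachable sets. In large dimension controllability is also undecidable. If the Lie algebra contains $\so(6,1)$ and there are enough inputs, no semialgebraic or o-minimal criterion is correct even for almost all systems. Finally, we determine which functions count the control sets with nonempty interior along continuous families on semisimple groups with finite center, when the reachable sets are open and the drift is fixed and has trivial nilpotent part.
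\end{abstract}

\section{Introduction}

Linear control systems on Lie groups carry the equation $\dot x=Ax+Bu$ over to a noncommutative state space: the drift generates automorphisms and the inputs are right-invariant \cite{AT}. By a theorem of Jouan \cite{J10}, these systems and their quotients model the transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra. The basic question about them is what should replace Kalman's controllability test.

On semisimple groups there are partial answers. In the compact case the rank condition decides. For invariant systems on $\mathrm{Sl}(2,\R)$ with one bounded input there is an algebraic criterion \cite{AS}. On general noncompact groups one has sufficient conditions, for invariant systems \cite{JK,EGK,SS} and for linear ones \cite{J11,AD}, together with the theory of semigroups on flag manifolds \cite{ST}. Ayala, Da Silva, Jouan and Zsigmond \cite{ADJZ} described the control sets of a linear system whose reachable set $\AC$ from the identity is open (see \cite{DS} for recent work under weaker openness assumptions). When the drift has trivial nilpotent part, they found $|\Gamma|/|\Gamma_0|$ control sets with nonempty interior. The finite group $\Gamma$ is read off from the drift, but its subgroup $\Gamma_0$ is defined by the dynamics. This leaves the problem of finding $\Gamma_0$, and of recognizing controllability, from the coefficients.

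We show that on all noncompact simple groups with finite center, apart from those belonging to finitely many Lie algebras, no general test exists. Throughout, the control range is a cube $[-1,1]^m$ and $m$ is allowed to be large. In a continuous family of systems the controllable parameters form an open set. Our main result, Theorem \ref{main}, says that nothing more is true. If $\dim G$ is large in terms of $k$, \emph{every} open subset of $[0,1]^k$ occurs, for a family with a fixed drift, open reachable sets, and inputs of degree at most two in the parameter. The same construction proves that controllability is undecidable on each noncompact simple group of large dimension (Theorem \ref{undecidable}). It also determines all the ways in which the number $|\Gamma|/|\Gamma_0|$ can vary in a family with fixed drift, if the semisimple group may be chosen (Theorem \ref{counting}). Genericity assumptions do not remove the difficulty. As soon as $\fg$ contains $\so(6,1)$ and $m\geq\dim G+66$, every semialgebraic or o-minimal criterion fails on a set of positive measure (Theorem \ref{generic}).

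The closest earlier results that we know concern general matrices. Sontag proved NP-hardness of controllability for bilinear subsystems \cite{So}, and Kozyakin showed that stability of matrix products is not a semialgebraic property \cite{Ko}. Undecidability is known for boundedness of matrix products \cite{BT}, common invariant cones \cite{Pr}, membership in matrix-exponential semigroups \cite{OPSW} and, recently, uniform stability of switched systems in continuous time \cite{US}. Here the group is prescribed and may have real rank one. In $\mathrm{SO}(n+1,1)$, for instance, only conformal maps of a sphere are available, so a computation cannot be encoded by choosing arbitrary linear maps. We encode it in the supporting hyperplanes of an invariant convex body, which are moved by commuting rotations. Besides Matiyasevich's theorem \cite{Ma}, we borrow Richardson's use of $\sin\pi z$ to pass from integer to real variables \cite{Ri}, and the M\"obius invariant metric of Kulkarni and Pinkall \cite{KP}.

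Section 2 collects what we need about control systems, semisimple groups and Diophantine sets. In Section 3 we construct the conformal systems, transfer them to an arbitrary large group and prove the main results. Section 4 treats an example in $\so(6,1)$, which gives the statement about generic systems.

\bigskip

{\bf Notations:} The letter $G$ always denotes a connected semisimple Lie group with finite center. Its identity is $e$, and its Lie algebra $\fg$ of right-invariant vector fields carries a fixed norm. Translations of tangent vectors are written as matrix products. The identity component of a group $L$ is $L_0$. We write $B(x,a)$ for the closed Euclidean ball of center $x$ and radius $a$, and $\partial_\omega$ for the derivative along a vector $\omega$.

\section{Preliminaries}

\subsection{Control systems}

We consider analytic systems
$$\dot x=f_0(x)+\sum_{j=1}^m u_j(t)f_j(x),\qquad u(t)\in[-1,1]^m,$$
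with measurable controls and solutions $\phi(t,x,u)=\phi_{t,u}(x)$. A system is {\it controllable} if any point can be steered to any other. A {\it control set} is a maximal set $D$ such that each $x\in D$ can be kept in $D$ for all positive times and can be steered arbitrarily close to each point of $D$. We refer to \cite{AgSa} for the theorems of Chow, Nagano and Krener.

A compact set $K$ is {\it invariant} under a vector field $F$ if the flow of $F$ maps $K$ into itself in positive time. We use two standard facts.
\begin{itemize}
\item[(I1)] (Nagumo) If for each $x\in K\subset\R^n$ the vector $F(x)$ is a limit of vectors $v$ such that $x+tv\in K$ for all small $t>0$, then $K$ is invariant under $F$.
\item[(I2)] (Relaxation) If $K$ is invariant under $F_1,\ldots,F_p$ and the functions $a_i\geq0$ are bounded and measurable, then the solutions of $\dot x=\sum a_i(t)F_i(x)$ that start in $K$ remain in $K$.
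\end{itemize}
The following lemma goes back to Sussmann \cite{Su}.

\begin{lemma}\label{robust}
Let the vector fields of an analytic system depend linearly on a finite-dimensional parameter. If $x$ is interior to the reachable set from $x_0$ for one value of the parameter, the same holds for all nearby values.
\end{lemma}

\begin{proof}
The orbit of $x_0$ is open, so the rank condition holds at $x$. Let $d$ be the dimension of the state space. Krener's construction in reversed time gives constant controls $u_1,\ldots,u_d$ such that
$$(t_1,\ldots,t_d)\mapsto\phi_{-t_1,u_1}\circ\cdots\circ\phi_{-t_d,u_d}(x)$$
has rank $d$ at some point with arbitrarily small positive coordinates. Its value there is close to $x$, and hence has the form $\phi(T,x_0,u)$. By the implicit function theorem, the equation $\phi_{-t_1,u_1}\circ\cdots\circ\phi_{-t_d,u_d}(x')=\phi(T,x_0,u)$ still has a solution with all $t_i>0$ for all $x'$ near $x$ and all nearby parameters.
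\end{proof}

\subsection{Semisimple theory and conformal vector fields}

For the general theory see \cite{Kn}. Let $H\in\fg$ be {\it hyperbolic}, that is, let $\ad(H)$ be diagonalizable over $\R$. Denote by $Z_H$ its centralizer in $G$. Let $N_H$ and $N_H^-$ be the connected subgroups that are, respectively, expanded and contracted by conjugation with $\rme^{tH}$, $t>0$. The group $\Gamma=Z_H/(Z_H)_0$ is finite. The flag manifold $G/Z_HN_H$ is compact, and we denote its origin by $b$. The {\it open cell}
$$\BB=N_H^-\,b$$
is identified with the Lie algebra $\fn_H^-$ by $Y\mapsto\rme^Yb$, and it is a proper subset if $H\neq0$. Multiplication is a diffeomorphism from $N_H^-\times Z_H\times N_H$ onto $\{g\in G:\ gb\in\BB\}$.

Now let $E$ be a Euclidean space of dimension $n\geq3$. The vector fields
$$F(x)=v+\lambda x+Ox+2\langle x,\xi\rangle x-|x|^2\xi,\qquad v,\xi\in E,\quad\lambda\in\R,\quad O\in\so(E),$$
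extend to the sphere $E\cup\{\infty\}$ and form the Lie algebra $\fg_E\simeq\so(n+1,1)$ of its M\"obius group. We write $|g'(x)|$ for the conformal factor of a M\"obius map $g$ at $x$. Fix $o\in E$ and put
$$H(x)=o-x.$$
The eigenvalues of $H$ on $\R^{n+1,1}$, and those of $\ad(H)$ on $\fg_E$, are $0$ and $\pm1$.

Suppose that $\fg_E$ is embedded in $\fg$. Then $H$ is hyperbolic in $\fg$. The connected subgroup $G_E$ with Lie algebra $\fg_E$ covers the identity component of the M\"obius group with at most two sheets, and so it acts on $E\cup\{\infty\}$. The stabilizer of $o$ is contained in $Z_HN_H$, and that of $\infty$ in $N_H^-Z_H$. Hence, for $g\in G_E$,
\begin{equation}\label{stab}
go=o\implies gb=b,\qquad\qquad g\infty=\infty\implies g\BB=\BB.
\end{equation}
We call a subspace $\fm\subset\fg$ {\it short} if $\fg_E\subset\fm$, $[\fg_E,\fm]\subset\fm$ and the eigenvalues of $\ad(H)$ on $\fm$ are $0$ and $\pm1$.

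\begin{lemma}\label{embedding}
If $\fg$ has a noncompact simple ideal whose dimension is large enough in terms of $n$, then $\fg_E$ can be embedded in $\fg$ so that some short subspace generates $\fg$.
\end{lemma}

\begin{proof}
We may assume that $\fg$ is simple, since the other ideals can be added to $\fm$. In large dimension $\fg$ is classical, with a defining module over $\KK=\R$, $\mathbb{C}$ or $\mathbb{H}$. Let $V=\R^{n+1,1}$. The defining module splits as $V_1\oplus V_2$ with $V_2\neq0$, orthogonally if there is an invariant form, in the following way.
\begin{itemize}
\item For $\mathfrak{sl}(N,\KK)$ and $\so(N,\mathbb{C})$, and for $\so(p,q)$, $\mathfrak{su}(p,q)$, $\mathfrak{sp}(p,q)$ with $p\geq q\geq1$, take $V_1=V\otimes\KK$, with the bilinear or Hermitian extension of the form of $V$.
\item For $\mathfrak{sp}(2N,\R)$, $\mathfrak{sp}(2N,\mathbb{C})$ and $\so^*(2N)$, whose forms have large Witt index, take $V_1=(V\oplus V^*)\otimes\KK$, a sum of two isotropic subspaces in duality.
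\end{itemize}
Let $\fg_E$ act naturally on $V_1$ and trivially on $V_2$. Conjugation by $1\oplus(-1)$ is an involution of $\fg$. Its $(-1)$-eigenspace $\fq$ is a nonzero $\fg_E$-submodule of $\mathrm{Hom}(V_1,V_2)\oplus\mathrm{Hom}(V_2,V_1)$, so $\fm=\fg_E+\fq$ is short. Since $\fq+[\fq,\fq]$ is an ideal, it is all of $\fg$.
\end{proof}

\subsection{Linear control systems on semisimple Lie groups}

All derivations of $\fg$ are inner. A linear control system on $G$ is therefore given by a point $(X,Y^1,\ldots,Y^m)\in\fg^{m+1}$, and the same data define an invariant system:
$$\dot g=Xg-gX+\sum_{j=1}^mu_jY^jg\quad(\Sigma_G),\qquad\quad\dot g=\Bigl(X+\sum_{j=1}^mu_jY^j\Bigr)g\quad(\Sigma_I).$$
We call $X$ the {\it drift} and the $Y^j$ the {\it inputs}. If $\phi^I(t,u)$ is the solution of $\Sigma_I$ starting at $e$, the solutions of $\Sigma_G$ are
\begin{equation}\label{solution}
\phi(t,g,u)=\phi^I(t,u)\,g\,\rme^{-tX}.
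\end{equation}
Let $\AC$ be the set of points reachable from $e$ by $\Sigma_G$, and $\AC^*$ the set of points that $\Sigma_G$ steers to $e$. Let $\SC$ be the set of points reachable from $e$ by $\Sigma_I$, which is a semigroup. Note that $\AC$ is open if and only if $e\in\inner\AC$. Likewise, controllability of $\Sigma_I$, the equality $\SC=G$ and the relation $e\in\inner\SC$ are equivalent.

\begin{proposition}\label{basic}
The following statements hold.
\begin{itemize}
\item[1.] If the inputs span an $\ad(X)$-invariant subspace $\fm$ that generates $\fg$, then $\AC$ is open and $\rme^X\in\inner\SC$.
\item[2.] $\Sigma_G$ is controllable if and only if $\AC$ is open and $\SC=G$.
\item[3.] Controllability of $\Sigma_G$ and controllability of $\Sigma_I$ are open conditions in $\fg^{m+1}$.
\end{itemize}
\end{proposition}

\begin{proof}
1. The curve $h(t)=\rme^{-tX}\phi^I(t,u)$ satisfies $\dot hh^{-1}=\Ad(\rme^{-tX})\sum u_jY^j$. On $[0,1]$ the right side can be any sufficiently small $\fm$-valued function. By Chow's theorem the points $h(1)$ fill a neighborhood of $e$, and both claims follow from (\ref{solution}).

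2. Necessity is in the proof of \cite[Theorem 3.7]{ADJZ}. Indeed, $\AC=G$ gives $\SC\SC^{-1}=G$. Then $X$ and the $Y^j$ generate $\fg$, so $\inner\SC\neq\emptyset$. A semigroup with these two properties equals $G$ by \cite[Theorem 6.7]{ST}.

Conversely, by (\ref{solution}) a control that steers $e$ to $\rme^{aX}$ also steers $\rme^{a'X}$ to $\rme^{(a+a')X}$. If $\AC$ is open, such a control exists for all small $|a|$, so any two points of $\exp(\R X)$ can be joined. If $\SC=G$, each $g\in G$ equals some $\phi^I(t,u)$. This control steers $\rme^{tX}$ to $g$ and $g^{-1}$ to $\rme^{-tX}$. Hence $\AC=\AC^*=G$.

3. Apply Lemma \ref{robust} to the conditions $e\in\inner\AC$ and $e\in\inner\SC$.
\end{proof}

The next result is Theorem 3.5 of \cite{ADJZ}, together with the facts on $\AC^*$ and $\CC_1$ recalled there.

\begin{theorem}\label{source}
Assume that $\AC$ is open and that $X$ has trivial nilpotent part. Let $H$ be its hyperbolic part. Then $\AC^*$ is open and $\CC_1=\cl(\AC)\cap\AC^*$ is a control set with $e\in\inner\CC_1$. The control sets with nonempty interior are the sets $\CC_1l$, $l\in Z_H$. Their number is $|\Gamma|/|\Gamma_0|$, where $\Gamma_0\subset\Gamma$ is the subgroup of the classes of those $l$ for which $\CC_1l=\CC_1$.
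\end{theorem}

Interior points of $\CC_1$ can be steered to each other exactly, and control sets that meet are equal. Therefore
\begin{equation}\label{gamma}
\Gamma_0\ \mbox{ is the image of }\ Z_H\cap\AC\cap\AC^*\ \mbox{ in }\ \Gamma.
\end{equation}

\subsection{Diophantine description of open sets}

Matiyasevich's theorem \cite{Ma} says that every computably enumerable subset of $\Z^j$ is a projection of the set of integer zeros of a polynomial with integer coefficients. We call $W\subset\R^l$ {\it effectively open} if it is the union of a computably enumerable family of open boxes with rational vertices.

\begin{lemma}\label{dioph}
(i) If $W\subset\R^l$ is effectively open, there is an integer polynomial $p(s,y)$ on $\R^l\times\R^N$, of degree at most two in $s$, such that
$$s\notin W\implies p(s,y)\geq1\ \mbox{ for all }y\in\Z^N,$$
$$s\in W\implies p(s,y)<0\ \mbox{ for some }y\in\Z^N.$$

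(ii) There is an effectively open $W_k\subset\R^{k+1}$ such that every open $U\subset\R^k$ equals $\{s:(s,\vartheta)\in W_k\}$ for some $\vartheta\in[0,1]$.
\end{lemma}

\begin{proof}
(i) Consider the triples $(a,h,q)\in\Z^l\times\Z\times\Z$ with $h,q\geq1$ for which $B(a/q,2h/q)$ lies in one of the given boxes. They form a computably enumerable set. So there is an integer polynomial $D$ such that they are exactly the triples for which $D(a,h,q,w)=0$ has an integer solution $w$. With $y=(a,h,q,w)$, put
$$p(s,y)=|qs-a|^2+1+2h^2\bigl(D(y)^2-1\bigr).$$
If $D(y)\neq0$, then $p\geq1$. If $D(y)=0$ and $s\notin W$, then $|qs-a|\geq2h$ and again $p\geq1$. If $s\in W$, there is $y$ with $D(y)=0$ and $|qs-a|<h$, and then $p<1-h^2\leq0$.

(ii) Let $B_1,B_2,\ldots$ be a computable list of the open rational boxes of $\R^k$, and put
$$W_k=\bigcup_{j\geq1}B_j\times\bigl\{\vartheta:\ 4^{j-1}\vartheta\in\Z+(1/4,3/4)\bigr\}.$$
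Given $U$, let $\vartheta$ be the sum of $2\cdot4^{-j}$ over the $j$ with $B_j\subset U$. The fractional part of $4^{j-1}\vartheta$ lies in $[1/2,2/3]$ for these $j$, and in $[0,1/6]$ for the others.
\end{proof}

\section{Controllability of families of linear systems}

\subsection{The conformal system of a maze}

On the torus $\T=(\R/2\pi\Z)^d$ consider the function
$$\Phi(\theta)=\sum_{i=1}^d(1-\cos\theta_i).$$
It has a nondegenerate zero at $0$ and is positive elsewhere. Take a finite set of nonzero vectors $\nu\in\Z^d$ that contains the standard basis and no pair of opposite vectors. Let $E$ be the space spanned by the constants and the functions $\cos\langle\nu,\theta\rangle$, $\sin\langle\nu,\theta\rangle$, and let $n=\dim E$.

\begin{definition}
A {\it maze} in $E$ consists of finitely many {\it moves} $(\omega,c)\in\R^d\times E$ and a {\it target} $r\in E$. A segment in $\T$ is {\it free} if, for some move $(\omega,c)$, it is parallel to $\omega$ and $c$ vanishes on it. The maze is {\it solvable} if a finite chain of free segments joins $0$ to a point where $r>0$. It is {\it blocked} if there is a $C^1$ function $\Psi\geq0$ on $\T$ such that
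\begin{equation}\label{barrier}
\Psi(0)=0,\qquad|\nabla\Psi|\leq\Phi,\qquad r\leq\Psi,\qquad|\partial_\omega\Psi|\leq\Psi+c\ \mbox{ for all moves}.
\end{equation}
\end{definition}

We make $E$ Euclidean by declaring that the constant function $n$ and the functions $\cos\langle\nu,\theta\rangle$, $\sin\langle\nu,\theta\rangle$ form an orthonormal basis. The operators $\partial_\omega$ are then skew-symmetric. Define $\xi_\theta\in E$ by $x(\theta)=\langle x,\xi_\theta\rangle$. These vectors all have the same length, and
\begin{equation}\label{acute}
\langle\xi_0,\xi_\theta\rangle=n^2+\sum_\nu\cos\langle\nu,\theta\rangle>0.
\end{equation}
Let $o\in E$ be the constant function $-1$, and let $H(x)=o-x$ as before.

If $v\in E'=\{v\in E:\ v(0)=0\}$, then $v-\partial_{\nabla v(0)}\Phi$ vanishes at $0$ together with its gradient. So, after scaling, we can fix a basis $v_1,\ldots,v_{n-1}$ of $E'$ with rational coordinates such that
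\begin{equation}\label{small}
|v_j-\partial_{\nabla v_j(0)}\Phi|\leq\Phi/2\ \mbox{ on }\T,\qquad|\nabla v_j(0)|\leq1/2.
\end{equation}
To a maze we associate the finite family $\FC\subset\fg_E$ of the vector fields
\begin{align*}
M^\pm_{\omega,c}(x)&=\pm\partial_\omega(x-\Phi)-(x-\Phi+c),&&(\omega,c)\mbox{ a move},\\
Q(x)&=\Phi+r-x,\\
T_v(x)&=v-x-\partial_{\nabla v(0)}x,&&v=\pm v_1,\ldots,\pm v_{n-1},\\
P(x)&=2\langle x,\xi_0\rangle x-|x|^2\xi_0.
\end{align*}
The field $Q$ writes the target into $x$, and the fields $M^\pm_{\omega,c}$ carry its values along free segments. The fields $T_v$ and $P$ turn any positive value of $x(0)$, however small, into an escape to $\infty$.

\begin{lemma}\label{conformal}
(i) If the maze is blocked, there is a compact convex set $K$, invariant under each field of $\FC$, with $B(o,\rho)\subset K\subset B(o,R)$. The radii $0<\rho<R$ depend only on $E$ and on a bound for the moves and the target.

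(ii) If the maze is solvable, some composition of positive-time flows of fields in the convex hull of $\FC$ sends $o$ to $\infty$.
\end{lemma}

\begin{proof}
(i) Put $\rho=1/|\xi_0|$ and, for a large $R_1>|o|+\rho$,
$$K=\{x\in E:\ |x|\leq R_1\ \mbox{ and }\ x\leq\Phi+\Psi\mbox{ on }\T\}.$$
The functions in $B(o,\rho)$ are nonpositive, so $B(o,\rho)\subset K\subset B(o,2R_1)$. Every $x\in K$ satisfies $x(0)\leq0$.

Let $x\in K$ with $|x|=R_1$. We have $\langle P(x),x\rangle=x(0)|x|^2\leq0$. The other fields of $\FC$, as well as $H$, have the form $F(x)=v-x+Ox$ with $O$ skew-symmetric and $v$ bounded. For them $\langle F(x),x\rangle<0$ once $R_1$ is large.

Now let $x\in K$ and let $\theta$ be a contact point, that is, $x(\theta)=\Phi(\theta)+\Psi(\theta)$. The function $\Phi+\Psi-x$ has a minimum at $\theta$, so $\nabla(x-\Phi)=\nabla\Psi$ there. Evaluating all functions at $\theta$ and using (\ref{barrier}), (\ref{acute}) and (\ref{small}), we get
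\begin{align*}
M^\pm_{\omega,c}(x)&=\pm\partial_\omega\Psi-\Psi-c\leq0,\\
Q(x)&=r-\Psi\leq0,\\
T_v(x)&=(v-\partial_{\nabla v(0)}\Phi)-\partial_{\nabla v(0)}\Psi-\Phi-\Psi\leq0,\\
P(x)&=2x(0)(\Phi+\Psi)-|x|^2\langle\xi_0,\xi_\theta\rangle\leq0,\\
H(x)&=-1-\Phi-\Psi<0.
\end{align*}
Thus, for $F\in\FC$ and $\varepsilon>0$, the vector $w=F(x)+\varepsilon H(x)$ strictly decreases every constraint that is active at $x$. Since $\T$ is compact, $x+tw\in K$ for small $t>0$. Invariance follows from (I1).

(ii) Take a chain of free segments from $0$ to a point $\theta^*$ with $r(\theta^*)>0$. The flow of $Q$ converges to $\Phi+r$, so in finite time it carries $o$ to a point $x$ with $(x-\Phi)(\theta^*)>0$. If $x_t$ follows $M^\pm_{\omega,c}$ and $\dot\theta_t=\mp\omega$, then
$$\frac{d}{dt}\,(x_t-\Phi)(\theta_t)=-(x_t-\Phi)(\theta_t)-c(\theta_t).$$
Along a free segment the last term is zero, and positivity is preserved. Running through the chain from $\theta^*$ back to $0$, we reach a point $x_1$ with $x_1(0)>0$. Write $x_1=a\xi_0+x'$, where $a>0$ and $x'\in E'=\xi_0^\perp$.

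The field $T_v$ is affine in $v$, so it lies in the convex hull of $\FC$ for all $v$ in an open neighborhood of $0$ in $E'$. Choose $t_0>0$ so large that $-x'/t_0$ is in this neighborhood. The flow of $T_0$ takes $x_1$ to $\varepsilon x_1$ for any $\varepsilon\in(0,1)$. The map
$$(\varepsilon,v)\mapsto\varepsilon^{-1}\,\rme^{\varepsilon t_0T_v}(\varepsilon x_1)$$
extends smoothly to $\varepsilon=0$, where its value is $x_1+t_0v$. Apply the implicit function theorem to its $E'$-component at $(0,-x'/t_0)$. For small $\varepsilon>0$ we find an allowed $v$ such that $\rme^{\varepsilon t_0T_v}(\varepsilon x_1)$ is a positive multiple of $\xi_0$. Finally $P(a\xi_0)=a^2|\xi_0|^2\xi_0$, so the flow of $P$ takes any such point to $\infty$ in finite time.
\end{proof}

\subsection{Transfer to a semisimple group}

Suppose that $\fg_E\subset\fg$. To get an open reachable set in $G$ we must add vector fields outside $\fg_E$, and these do not act on $E$. A plain perturbation argument is not available, because the fields of $\FC$ preserve $K$ with no margin. The next lemma shows that perturbations of $H$ inside a short subspace are nevertheless harmless.

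\begin{lemma}\label{transfer}
Let $\fm$ be short and $0<\rho<R$. There is $\varepsilon>0$ with the following property. Let $K$ be a compact convex set with $B(o,\rho)\subset K\subset B(o,R)$, invariant under $F_1,\ldots,F_p\in\fg_E$. Let $a,a_1,\ldots,a_p\geq0$ be bounded measurable functions, put $A=aH+\sum a_iF_i$, and let $V(t)\in\fm$ be measurable with $|V|\leq\varepsilon a$.
\begin{itemize}
\item[(i)] The solution of $\dot g=(A+V)g$, $g(0)=e$, satisfies $g(t)b\in\BB$ for all $t\geq0$.
\item[(ii)] Given the $F_i$ and numbers $0<\zeta<\zeta'$, there is $\delta>0$ such that, if $\zeta\leq a\leq\zeta'$ and $a_i\leq\zeta'$, the same conclusion holds for $\dot g=(A+V+V')g$, for any measurable $V'(t)\in\fg$ with $|V'|\leq\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Put the origin of $E$ at $o$, so that $H(x)=-x$. We divide the proof into three steps.

\medskip

{\bf Step 1:} A scale attached to the trajectory.

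For $x\in\inner K$ define
$$\sigma(x)=\sup\Bigl\{h-\frac{|x-z|^2}{h}:\ h>0,\ x\in B(z,h)\subset K\Bigr\}.$$
Then $\sigma(0)\geq\rho$. Also $\sigma(x)\leq2\dist(x,\partial K)$, because $h-|x-z|^2/h\leq2(h-|x-z|)$. The quantity under the supremum is twice the reciprocal of the Poincar\'e density of $B(z,h)$ at $x$, so $2/\sigma$ is the density of the Kulkarni--Pinkall metric. A M\"obius map of $K$ into itself sends balls to balls and is an isometry between their Poincar\'e metrics. Hence
$$\sigma(\rme^{tF_i}x)\geq|(\rme^{tF_i})'(x)|\,\sigma(x),\qquad t\geq0.$$
If $B(z,h)\subset K$, convexity gives $B\bigl(\rme^{-t}z,\rme^{-t}h+(1-\rme^{-t})\rho\bigr)\subset K$. Since the derivative of $h-|x-z|^2/h$ with respect to $h$ is at least $1$, we obtain
$$\sigma(\rme^{-t}x)\geq\rme^{-t}\sigma(x)+(1-\rme^{-t})\rho,\qquad t\geq0.$$
These two inequalities show that the closure of $\{(x,\lambda):\ x\in\inner K,\ 0<\lambda\leq\sigma(x)\}$ is invariant under the vector fields $\bigl(F_i(x),\frac{\lambda}{n}\dv F_i(x)\bigr)$ and $(-x,\rho-\lambda)$.

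Let $\gamma(t)\in G_E$ solve $\dot\gamma=A\gamma$, $\gamma(0)=e$. Put $x(t)=\gamma(t)0$ and define $\lambda(t)$ by
\begin{equation}\label{lambda}
\dot\lambda=\frac{\lambda}{n}\,(\dv A)(x)+\rho a,\qquad\lambda(0)=\rho.
\end{equation}
By (I2) we have $x(t)\in K$ and
\begin{equation}\label{scale}
0<\lambda(t)\leq2\dist(x(t),\partial K)\leq2R.
\end{equation}
With $\tau(t)=\int_0^t\rho a/\lambda$, equation (\ref{lambda}) gives $\lambda(t)=\rho\,\rme^{\tau(t)}|\gamma(t)'(0)|$.

\medskip

{\bf Step 2:} A moving frame.

Fix $T>0$ and put $y(t)=\gamma(t)\gamma(T)^{-1}\infty$. Since $y(T)=\infty$, invariance gives $y(t)\notin K$ for $0\leq t\leq T$. Choose $f_0\in G_E$ with $f_00=0$, $f_0\infty=y(0)$ and $|f_0'(0)|=\rho$. Define
$$f(t)=\gamma(t)\,f_0\,\rme^{-\tau(t)H}.$$
This element sends $0$ to $x(t)$ and $\infty$ to $y(t)$, and its conformal factor at $0$ is $\lambda(t)$. So we can write
$$f(t)=\rme^{x(t)}\,\rme^{-(\log\lambda(t))H}\,k(t),$$
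where $\rme^{x}$ is the translation by $x$, and $k=k(t)$ satisfies $k0=0$, $|k'(0)|=1$ and $k\infty=(y-x)/\lambda$. By (\ref{scale}), $k\infty$ is $\infty$ or has norm at least $1/2$. The conjugate of $k$ by the inversion in the unit sphere is therefore a Euclidean motion that moves $0$ by at most $2$. Hence $k(t)$ stays in a fixed compact subset of $G_E$, and so does $\rme^{x(t)}$.

All three factors preserve $\fm$. On $\fm$ the middle one is diagonal in a fixed basis, with eigenvalues $1$ and $\lambda^{\pm1}$. As $\lambda\leq2R$, there is a constant $C$, independent of $K$, $T$ and the vector fields, such that
\begin{equation}\label{adjoint}
|\Ad(f(t)^{-1})V(t)|\leq\frac{C}{\lambda}\,|V(t)|\leq\frac{C\varepsilon}{\rho}\,\dot\tau(t),\qquad0\leq t\leq T.
\end{equation}

\medskip

{\bf Step 3:} Conclusion.

In the coordinates $\BB\simeq\fn_H^-$, the vector field induced by $H$ is linear and diagonal with negative eigenvalues. It points strictly into the closed unit ball $\BB_1$ of an eigenbasis. So there is $\varepsilon_0>0$ such that the fields $H+Y$, with $Y\in\fg$ and $|Y|\leq\varepsilon_0$, all decrease the norm near the boundary of $\BB_1$. Put $\varepsilon=\rho\varepsilon_0/(2C)$.

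The curve $\tilde g(t)=f(t)^{-1}g(t)f_0$ starts at $e$, and differentiation gives
$$\dot{\tilde g}=\bigl(\dot\tau H+\Ad(f^{-1})V\bigr)\tilde g.$$
By (\ref{adjoint}), $\tilde g(t)b$ cannot leave $\BB_1$. Now $f_0$ fixes $0$ and $f(T)$ fixes $\infty$, so (\ref{stab}) yields
$$g(T)b=f(T)\,\tilde g(T)\,f_0^{-1}b=f(T)\,\tilde g(T)b\in\BB.$$
This proves (i).

Under the assumptions of (ii), equation (\ref{lambda}) gives $\dot\lambda\geq\rho\zeta-C'\lambda$ for a constant $C'$. So $\lambda$ has a positive lower bound, and $f(t)$ stays in a compact set that does not depend on $T$ or on the functions $a$, $a_i$. Moreover $\dot\tau\geq\rho\zeta/(2R)$. For small $\delta$ we get $|\Ad(f^{-1})V'|\leq\varepsilon_0\dot\tau/2$, and the same argument applies.
\end{proof}

We now associate a linear system on $G$ with a maze and a short subspace $\fm$. Fix a basis $\{U_i\}$ of $\fm$. Take $\rho$ and $R$ from Lemma \ref{conformal} and $\varepsilon$ from Lemma \ref{transfer}. Choose a rational $\eta>0$ with $\eta|F|\leq\varepsilon$ for all $F\in\FC$ and $\eta|U_i|\leq\varepsilon$ for all $i$. One value of $\eta$ serves for any bounded family of mazes in $E$. The inputs $Y^1,\ldots,Y^m$ are
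\begin{equation}\label{inputs}
\eta F,\quad H-\eta F\quad(F\in\FC),\qquad\quad H+\eta U_i,\quad H-\eta U_i\quad(1\leq i\leq\dim\fm).
\end{equation}
The drift is their sum, $X=(|\FC|+2\dim\fm)H$. Consequently
\begin{equation}\label{cone}
X+\sum_ju_jY^j=\sum_j(1+u_j)Y^j,\qquad1+u_j\in[0,2].
\end{equation}

\begin{lemma}[Fundamental Lemma]\label{fundamental}
Suppose that $\fm$ generates $\fg$. Then the system (\ref{inputs}) has an open reachable set $\AC$. Moreover:
\begin{itemize}
\item[(i)] If the maze is solvable, both $\Sigma_G$ and $\Sigma_I$ are controllable.
\item[(ii)] If the maze is blocked, neither is controllable, and $\Sigma_G$ has exactly $|\Gamma|$ control sets with nonempty interior.
\end{itemize}
\end{lemma}

\begin{proof}
The inputs span $\fm$, which is $\ad(X)$-invariant. By Proposition \ref{basic}, $\AC$ is open and $\rme^X\in\inner\SC$.

(i) By (\ref{cone}), $\SC$ contains the exponential of the convex cone generated by the inputs. This cone contains $\FC$ and a neighborhood of $H$ in $\fm$. Lemma \ref{conformal} gives $g_1\in\SC\cap G_E$ with $g_1o=\infty$. Then $q=g_1\infty$ is a point of $E$. For large $t$ the constant field $v=(o-q)/(\rme^t-1)$ is small, so $g_2=\rme^{t(H+v)}$ belongs to $\SC$. It fixes $\infty$ and sends $q$ to $o$. Therefore
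$$w=g_2\,g_1\,\rme^X\in G_E\cap\inner\SC$$
interchanges $o$ and $\infty$.

With the origin at $o$, such a map has the form $x\mapsto cOx/|x|^2$ with $c>0$ and $O$ orthogonal. Its square is $O^2$. Hence the powers of $w$ form a relatively compact set, and $w^{-1}$ is a limit of positive powers. Some $w^j\in\SC$ thus lies in the open set $(\inner\SC)^{-1}$, and $e=w^jw^{-j}\in\inner\SC$. So $\SC=G$, and $\Sigma_G$ is controllable by Proposition \ref{basic}.

(ii) By (\ref{inputs}), (\ref{cone}) and Lemma \ref{conformal}, every control yields an equation of the type considered in Lemma \ref{transfer}(i). Here $a$ is the sum of the coefficients $1+u_j$ of the inputs $H-\eta F$ and $H\pm\eta U_i$. Hence $\SC b\subset\BB$. Since $\rme^{-tX}b=b$, we also have $\AC b\subset\BB$, so neither system is controllable.

The set $\AC$ is connected, contains $e$ and lies in $N_H^-Z_HN_H$. It therefore lies in the component $N_H^-(Z_H)_0N_H$, and $\AC\cap Z_H\subset(Z_H)_0$. By (\ref{gamma}) the group $\Gamma_0$ is trivial, and Theorem \ref{source} gives the count.
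\end{proof}

\subsection{The main results}

It remains to construct mazes that carry arithmetic information.

\begin{lemma}\label{arithmetic}
Let $W\subset\R^l$ be effectively open. There are a space $E$, fixed moves and targets $r_s\in E$, $s\in[0,1]^l$, such that the maze is solvable for $s\in W$ and blocked for $s\notin W$. The moves have rational coordinates, and $r_s$ is a polynomial in $s$ of degree at most two with rational coefficients.
\end{lemma}

\begin{proof}
Take $p(s,y)$, $y\in\Z^N$, from Lemma \ref{dioph}. Let $\ell\geq1$ bound its degree in $y$ and put $L=4\ell+4$. We use the torus of dimension $2N+1$, with coordinates $(\alpha_1,\ldots,\alpha_N,\beta_1,\ldots,\beta_N,\tau)$. The space $E$ consists of the trigonometric polynomials of degree at most $L$ in each coordinate. Put
$$z_j=\tan\frac{\alpha_j}{2},\qquad w_j=\tan\frac{\beta_j}{2},\qquad\chi=\frac{1-\cos\tau}{2},\qquad\Pi(z)=\prod_{j=1}^N(1+z_j^2).$$
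A polynomial in $z_j$ of degree at most $2i$, divided by $(1+z_j^2)^i$, is a trigonometric polynomial in $\alpha_j$ of degree at most $i$, and rationality of the coefficients is preserved. By continuity, it is enough to check the inequalities below for finite $z_j$ and $w_j$.

For a large integer $\kappa$, each coordinate vector $e_i$ gives one move $(e_i/\kappa,c_i)$, where
$$c_{\alpha_j}=\chi,\qquad c_{\beta_j}=1-\chi,\qquad c_\tau=\sum_{j=1}^Nc_*(z_j,w_j),$$
$$c_*(z,w)=\frac{(w-z)^2(w-z-1)^2}{(1+z^2)^2(1+w^2)^2}.$$
The target is
$$r_s=-\kappa^{-2}\,\chi\;p(s,z)\,\Pi(z)^{-L}.$$

\medskip

{\bf Step 1:} The maze is solvable if $s\in W$.

One can change $z$ freely when $\tau=0$, and $w$ when $\tau=\pi$. One can change $\tau$ freely when $w_j-z_j\in\{0,1\}$ for all $j$. Start from a point with $z=w=y\in\Z^N$. To increase $y_j$ by one, go to $\tau=\pi$, increase $w_j$ by one, go to $\tau=0$ and increase $z_j$ by one. The reversed chain decreases $y_j$. So free segments join $0$ to the point $z=w=y$, $\tau=\pi$, for every $y\in\Z^N$. If $p(s,y)<0$, then $r_s>0$ at this point.

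\medskip

{\bf Step 2:} Construction of $\Psi$.

On the circle define
$$\psi(\alpha)=\frac{\sin^4\pi z}{(1+z^2)^4},\qquad z=\tan\frac{\alpha}{2},\qquad\psi(\pi)=0.$$
As $z\to\pm\infty$ we have $d\psi/d\alpha=O((1+z^2)^{-3})$, so $\psi$ is of class $C^1$. Put
$$\Psi_1=\chi\sum_j\psi(\alpha_j)+(1-\chi)\sum_j\psi(\beta_j).$$
We claim that, for large $\kappa$,
\begin{equation}\label{estimates}
|\nabla\Psi_1|\leq\kappa\Phi,\qquad|\partial_{e_i}\Psi_1|\leq\kappa(\Psi_1+c_i)\ \mbox{ for all }i.
\end{equation}
Near $0$ the function $\Psi_1$ is smooth and vanishes to fourth order, and away from $0$ the function $\Phi$ is bounded below. This proves the first inequality. The second holds for the coordinates $\alpha_j$ and $\beta_j$ because $\psi'$ is bounded.

For the coordinate $\tau$ we show that, with $z=\tan(\alpha/2)$, $w=\tan(\beta/2)$ and an absolute constant $C$,
\begin{equation}\label{compare}
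\max\{\psi(\alpha),\psi(\beta)\}\leq C\bigl(\min\{\psi(\alpha),\psi(\beta)\}+c_*(z,w)\bigr).
\end{equation}
Let $h=w-z$. The ratio of $1+z^2$ and $1+w^2$, in either order, is at most $2(1+h^2)$.

If $|h|\leq2$, this ratio is at most $10$. The distance $h_0$ from $h$ to $\{0,1\}$ satisfies $h_0\leq2$ and $h_0\leq2|h(h-1)|$, so $h_0^4\leq16h^2(h-1)^2$. Since $|\sin\pi z|$ and $|\sin\pi w|$ differ by at most $\pi h_0$, inequality (\ref{compare}) follows by taking fourth powers.

If $|h|>2$, then $h^2(h-1)^2\geq h^4/4\geq(1+h^2)^2/16$. Hence $64\,c_*(z,w)$ is at least $(1+z^2)^{-4}$ and at least $(1+w^2)^{-4}$, and (\ref{compare}) holds again.

Now $|\partial_\tau\Psi_1|\leq\sum_j\max\{\psi(\alpha_j),\psi(\beta_j)\}$ and $\Psi_1\geq\sum_j\min\{\psi(\alpha_j),\psi(\beta_j)\}$, which completes the proof of (\ref{estimates}). Since $c_i\geq0$, the function $\Psi=\Psi_1/\kappa$ satisfies all the conditions in (\ref{barrier}), except possibly $r_s\leq\Psi$.

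\medskip

{\bf Step 3:} If $s\notin W$, then $r_s\leq\Psi$.

Only the points $z\in\R^N$ with $p(s,z)<0$ matter. Let $y\in\Z^N$ be a nearest lattice point and put $\Delta=p(s,y)-p(s,z)$. Since $p(s,y)\geq1$, we have $\Delta\geq1$ and $\Delta\geq-p(s,z)$. The mean value theorem gives $\Delta\leq C_1\Pi(z)^\ell|z-y|$, uniformly in $s\in[0,1]^l$. Also $|z_j-y_j|\leq|\sin\pi z_j|$. Therefore
$$-p(s,z)\leq\Delta^4\leq C_2\,\Pi(z)^{4\ell}\sum_j\sin^4\pi z_j\leq C_2\,\Pi(z)^L\sum_j\psi(\alpha_j).$$
If $\kappa\geq C_2$, then $r_s\leq\kappa^{-1}\chi\sum_j\psi(\alpha_j)\leq\Psi$, and the maze is blocked.
\end{proof}

We are ready for the main theorem.

\begin{theorem}\label{main}
For each $k\geq1$ there is a number $d(k)$ with the following property. Let $G$ be a connected semisimple Lie group with finite center whose Lie algebra has a noncompact simple ideal of dimension at least $d(k)$. Then there are an integer $m$ and a hyperbolic $X\in\fg$ such that, for every relatively open $U\subset[0,1]^k$, one can find polynomial maps $s\mapsto Y^j_s\in\fg$ of degree at most two for which the systems with data $(X,Y_s^1,\ldots,Y_s^m)$, $s\in[0,1]^k$, and control range $[-1,1]^m$ satisfy:
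\begin{itemize}
\item[1.] $\AC$ is open for every $s$;
\item[2.] $\Sigma_G$ is controllable if and only if $s\in U$, and the same is true of $\Sigma_I$;
\item[3.] for $s\notin U$, the system $\Sigma_G$ has exactly $|\Gamma|$ control sets with nonempty interior, where $\Gamma=Z_X/(Z_X)_0$.
\end{itemize}
Conversely, in any continuous family of linear or invariant systems the controllable parameters form an open set.
\end{theorem}

\begin{proof}
Apply Lemma \ref{arithmetic} to the set $W_k$ of Lemma \ref{dioph}. This gives a space $E$, depending only on $k$, and a bounded family of mazes indexed by $(s,\vartheta)\in[0,1]^{k+1}$. Lemma \ref{embedding} provides $d(k)$, an embedding $\fg_E\subset\fg$ and a short subspace generating $\fg$. Form the systems (\ref{inputs}) with a common $\eta$. The drift is fixed. Only the inputs $\eta Q$ and $H-\eta Q$ depend on $(s,\vartheta)$, and they have degree at most two.

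Given $U$, choose $\vartheta$ such that $U=\{s\in[0,1]^k:(s,\vartheta)\in W_k\}$. Items 1 to 3 now follow from Lemma \ref{fundamental}. The converse is item 3 of Proposition \ref{basic}.
\end{proof}

For example, the noncontrollable members of a one-parameter family may form any Cantor set in $[0,1]$. On $\mathrm{Sl}(N,\R)$ the element $H$ has eigenvalues $1,0,\ldots,0,-1$, so $|\Gamma|=4$. The system then has four control sets with nonempty interior on the Cantor set and is controllable off it.

\begin{theorem}\label{undecidable}
All but finitely many noncompact simple real Lie algebras $\fg$ have a matrix realization with the following property. For some fixed $m$, and for any connected $G$ with finite center and Lie algebra $\fg$, no algorithm decides from rational matrices $X,Y^1,\ldots,Y^m\in\fg$ whether $\Sigma_G$ is controllable with range $[-1,1]^m$. This remains true if the drift is fixed and $\AC$ is known to be open, and it also holds for $\Sigma_I$.
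\end{theorem}

\begin{proof}
Let $J$ be a set of positive integers that is computably enumerable but not computable. Let $W\subset\R$ be the union of the intervals $\bigl(\frac{2}{2j+1},\frac{2}{2j-1}\bigr)$, $j\in J$. It is effectively open, and $1/j\in W$ if and only if $j\in J$. As above, Lemmas \ref{arithmetic}, \ref{embedding} and \ref{fundamental} give one quadratic family, with fixed drift and open reachable sets, whose member at $s=1/j$ is controllable exactly when $j\in J$.

The fields of $\FC$ and $H$ have rational coefficients in the orthonormal basis of $E$. The usual isomorphism $\fg_E\simeq\so(n+1,1)$ is defined over $\mathbb{Q}$. So are the embedding and the subspace $\fm$ of Lemma \ref{embedding}, in standard bases adapted to $V_1\oplus V_2$, with complex and quaternionic matrices written as real ones. If the $U_i$ are chosen rational, the matrices of the system are rational and computable from $j$. An algorithm for controllability would then decide $J$.
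\end{proof}

Next we determine how the number of control sets in Theorem \ref{source} can depend on the inputs.

\begin{theorem}\label{counting}
For a function $\mu:[0,1]^k\to\{1,2,3,\ldots\}$ the following are equivalent.
\begin{itemize}
\item[(a)] On some connected semisimple Lie group with finite center there is a continuous family of linear systems, with open reachable sets and a fixed drift with trivial nilpotent part, whose member at $s$ has exactly $\mu(s)$ control sets with nonempty interior.
\item[(b)] Every $s_0$ has a neighborhood on which $\mu(s)$ divides $\mu(s_0)$.
\end{itemize}
In this case the family can be chosen polynomial of degree at most two.
\end{theorem}

\begin{proof}
Assume (a). By (\ref{gamma}), each of the finitely many classes in $\Gamma_0(s_0)$ has a representative in the open set $\AC\cap\AC^*$. Lemma \ref{robust}, applied in both time directions, gives $\Gamma_0(s_0)\subset\Gamma_0(s)$ for $s$ near $s_0$. Theorem \ref{source} then gives (b).

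For the converse we first produce, for each prime $q$, a group $G_q$ for which $|\Gamma|=q$ in Theorem \ref{main}. Let $\widetilde G$ be simply connected with Lie algebra $\so(2N,2)$, where $N$ is large. For the embedding of Lemma \ref{embedding}, the flag manifold is the space $(S^{2N-1}\times S^1)/\{\pm1\}$ of isotropic lines. Take $J\in\so(2N)\oplus\so(2)$ with $J^2=-1$. The fundamental group of the flag manifold is infinite cyclic, generated by the loop $\rme^{tJ}b$, $0\leq t\leq\pi$. So the stabilizer of $b$ in $\widetilde G$ has component group $\Z$, generated by the central element $z=\exp(\pi J)$. The center of $\widetilde G$ is finitely generated of rank one. Hence $G_q=\widetilde G/\langle z^q\rangle$ has finite center, and for this group $\Gamma\simeq\Z/q\Z$.

Now assume (b). By compactness $\mu$ is bounded. For each prime $q$ and each $j\geq1$ with $q^j\leq2\max\mu$, the set $U_{q,j}=\{s:\ q^j\nmid\mu(s)\}$ is open. Theorem \ref{main} gives a quadratic family on $G_q$ with one control set with nonempty interior for $s\in U_{q,j}$, and $q$ of them otherwise. Take the product of these finitely many families, with independent inputs. Since a trajectory can wait at $e$, the sets $\AC$ and $\AC^*$ of the product are the products of those of the factors. By (\ref{gamma}) and Theorem \ref{source}, the numbers of control sets multiply, and their product is $\mu(s)$.
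\end{proof}

\begin{remark}
The bound $d(k)$ comes from Matiyasevich's theorem, and we have not tried to make it small. The inputs (\ref{inputs}) are numerous and linearly dependent. Equivalently, one can take a fixed basis of $\fm$ as the inputs and let the control range be a centrally symmetric polytope that depends on $s$. Our proofs give no information about a single input or about unrestricted controls.
\end{remark}

\section{Example}

The previous results leave open the possibility of a simple criterion that fails only for exceptional systems. A small maze rules this out, already for $\mathrm{SO}(6,1)_0$ and $\mathrm{Sl}(7,\R)$.

Let $d=2$ and let $E$ be spanned by $1$, $\cos\theta_i$ and $\sin\theta_i$, $i=1,2$. Then $n=5$ and $\fg_E\simeq\so(6,1)$. We take a single move,
$$\omega=(1,s),\qquad c=0,\qquad s\in[0,1].$$
Fix $N\geq1$ and numbers $s_1<\cdots<s_{2N}$ in $[0,1]$ that are alternately rational and irrational. For a rational $s_i=p_i/q_i$ put
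$$\Psi_i(\theta)=\varepsilon_i\bigl(1-\cos(p_i\theta_1-q_i\theta_2)\bigr)^2.$$
This function is constant in the direction $(1,s_i)$ and vanishes to fourth order at $0$. For small $\varepsilon_i>0$ it satisfies $|\nabla\Psi_i|\leq\Phi$. Choose $\theta^*$ at which all the $\Psi_i$ are positive. The functions $\Psi_i(\theta)+\Phi(\theta-\theta^*)$ then have a common lower bound $r_0>0$, and we take the target
$$r(\theta)=r_0-\Phi(\theta-\theta^*).$$
At each rational $s_i$ the maze is blocked by $\Psi_i$. At each irrational $s_i$ it is solvable, because the line of slope $s_i$ is dense in $\T$ and $r(\theta^*)>0$. The family $\FC$ has $12$ members and $\dim\fg_E=21$. With $\fm=\fg_E$, the system (\ref{inputs}) therefore has $66$ inputs, which are affine in $s$.

Call a subset of a real vector space {\it tame} if it is definable in some o-minimal expansion of the real field. Semialgebraic sets are tame. So are the sets described by first-order formulas in polynomials, the real exponential function and analytic functions restricted to compact boxes \cite{DMM}. If $\mathcal{D}$ is tame, the number of connected components of its intersection with an affine line is bounded independently of the line \cite[Chapter 3]{vdD}.

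\begin{theorem}\label{generic}
Let $G$ be a connected semisimple Lie group with finite center whose Lie algebra contains a copy of $\so(6,1)$, and let $m\geq\dim G+66$. The set of data in $\fg^{m+1}$ for which $\Sigma_G$ is controllable with range $[-1,1]^m$ does not agree almost everywhere with any tame set. The same holds for $\Sigma_I$.
\end{theorem}

\begin{proof}
Fix $N$ and consider the systems above. At each irrational $s_i$, Lemma \ref{fundamental} applied to the group $G_E$ gives $\SC=G_E$. By item 3 of Proposition \ref{basic}, this remains true when the drift is replaced by $X'=X+\zeta H$ with $\zeta>0$ small.

At each rational $s_i$, the system with drift $X'$ satisfies the hypotheses of Lemma \ref{transfer}(ii) in $G$. Let $\delta$ be the least of the resulting constants. Add $m-66$ inputs that are independent of $s$, span $\fg$, and have norms adding up to less than $\delta/2$. As $s$ varies, the new data lie on an affine line in $\fg^{m+1}$.

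At a rational $s_i$, the new system and all systems close to it satisfy $\SC b\subset\BB$. For these systems $\Sigma_I$ is not controllable, and by Proposition \ref{basic} neither is $\Sigma_G$. At an irrational $s_i$ the inputs span $\fg$, so $\AC$ is open and $\rme^{X'}\in\inner\SC$. Since $\rme^{-X'}\in G_E\subset\SC$, we get $\SC=G$. By Proposition \ref{basic}, both systems are controllable at this point and at all nearby points.

We have found $2N$ points on a line that are alternately interior to the controllable set and to its complement. Suppose that a tame set $\mathcal{D}$ agrees with the controllable set almost everywhere. After almost any sufficiently small common translation, these points lie alternately inside and outside $\mathcal{D}$. Some line therefore meets $\mathcal{D}$ in at least $N$ components. Since $N$ is arbitrary, this is a contradiction.
\end{proof}

\end{document}
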